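# A Short Proof of the Small-Gain Boundary Stabilization Theorem for 1-D Semilinear Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic showed that a nonlinear dynamic boundary feedback makes all global classical solutions of a 1-D semilinear parabolic PDE decay exponentially in $L^2$. Their theorem assumes a kernel that renders the linear part input-to-state stable, linear growth bounds on the (possibly nonlocal) nonlinearity, and a small-gain condition. This note proves the theorem under the same assumptions, with no auxiliary lemma. The state is multiplied by an exponential, and the extra term that this creates is counted as part of the distributed input. One application of the assumed estimate then suffices. The argument also covers the static feedback result of the same authors and gives an explicit range of decay rates.

**Keywords:** boundary feedback, semilinear parabolic PDEs, ISS, small gain, exponential weighting.

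## 1. Introduction

A boundary controller designed for a linear parabolic PDE can be extended to handle nonlinear and nonlocal terms of restricted linear growth. This is the content of the main theorem of Karafyllis and Krstic [9, Theorem 4.1]. All that is required of the linear design is an Input-to-State Stability (ISS) estimate with respect to a distributed input. Global stabilizers for semilinear equations were later obtained by other methods, for example in [6,11], with different controllers and hypotheses. General small-gain theorems are available for ISS of infinite-dimensional networks [12] and for exponential ISS of ODEs [3]. We know of no published proof of the theorem itself other than that of [9].

That proof has three parts:

1) A change of variables produces a solution of the linear closed-loop system.
2) The ISS estimate is converted into a fading-memory estimate, in which past inputs are discounted exponentially and the gain is enlarged by a factor $1+\varepsilon$.
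3) The resulting inequalities are combined by means of the small-gain condition.

The decay rate comes from the second part, which is imported from the monograph [8, Lemma 7.1] (the lemma is restated in [10, Lemma 5.6]). Lemmas of this kind are proved by restarting the estimate on consecutive time intervals and iterating; see the appendix of [7].

The aim of this note is to remove the second part. If $z$ solves the linear closed-loop system with input $v$, then $e^{\delta t}z$ solves *the same system* with input $e^{\delta t}(v+\delta z)$. The assumed ISS estimate therefore applies directly to the weighted state. We use it once, from time zero, with no restart, no iteration and no parameter $\varepsilon$.

The controller, the change of variables and the final absorption of weighted maxima are taken from [9]. Exponential weighting is a classical tool of input-output theory [2], and it has been used for ISS of infinite-dimensional Lur'e systems in [4,5]. The principle that a perturbation smaller than the reciprocal of the input-output gain preserves stability, applied here to the term $\delta z$, is familiar from the theory of stability radii [1]. Our contribution is the observation that, in the setting of [9], these ideas make the conversion lemma unnecessary and give explicit rates.

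Section 2 recalls the example of [9]. Sections 3 and 4 state the static and the dynamic results, numbered as in [9], and Section 5 proves them. Section 6 shows that the range of rates is sharp for the example with the zero kernel. Section 7 concludes. As in [9], the results are estimates for every solution in a given class, and existence and uniqueness are not asserted.

**Notation.**

* $\Re_+:=[0,+\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.
* For $u:\Re_+\times[0,1]\to\Re$ we write $u[t]:=u(t,\cdot)$.
* $\mathcal S$ is the set of all $u\in C^0(\Re_+;L^2(0,1))\cap C^1((0,+\infty)\times[0,1])$ with $u[t]\in C^2([0,1])$ for $t>0$.
* The constants $p>0$ and $q\in\Re$ are fixed. The index $i$ runs over $1,\dots,n$.

## 2. A Motivating Example

Let $A\in\Re$ and $\omega>0$. The system

$$u_t(t,x)=u_{xx}(t,x)+A\sin(\omega x)\|u[t]\|,\qquad u(t,0)=0,\qquad u(t,1)=U(t) \tag{2.1}$$

has a nonlinear and nonlocal source. Simulations in [9] show instability for $U\equiv0$, $\omega=20$ and $A=500$. The simplest of the stabilizers proposed there is

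$$U(t)=\sin(\omega)\,\xi(t),\qquad \dot\xi(t)=-\omega^2\xi(t)+A\|u[t]\|. \tag{2.2}$$

For these parameter values, [9] establishes exponential decay at some positive rate. The proof below will also tell us how fast the decay is.

## 3. Static Boundary Feedback

For a kernel $k\in C^0([0,1])$ and an input $v:\Re_+\times[0,1]\to\Re$, the linear closed-loop system is

$$u_t=pu_{xx}-qu+v,\quad\text{for } t>0,\ x\in(0,1), \tag{3.1}$$

$$u(t,0)=0,\qquad u(t,1)=\int_0^1k(x)u(t,x)\,dx,\quad\text{for } t>0. \tag{3.2}$$

**Definition 3.1 (Input-to-State Stabilization [9]):** *The kernel $k$ achieves Input-to-State Stabilization with gain $g\ge0$ if, for some constants $G,\sigma>0$, the estimate*

$$\|u[t]\|\le Ge^{-\sigma t}\|u[0]\|+g\sup_{0\le s\le t}\|v[s]\|,\quad\text{for all } t\ge0, \tag{3.3}$$

*holds whenever $u\in\mathcal S$ and $v$ satisfy (3.1), (3.2).*

The gain $g$ is written $\gamma/(p\pi^2)$ in [9]. The next statement is [9, Proposition 3.2] with explicit constants.

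**Proposition 3.2 (Robust Stabilization by Static Feedback):** *Let $k$, $g$, $G$ be as in Definition 3.1. Let $f:L^2(0,1)\to L^2(0,1)$ be continuous with $\|f(u)\|\le M\|u\|$ for all $u$, where $M\ge0$ and $gM<1$. Let $d:\Re_+\to[-1,1]$, and let $u\in\mathcal S$ satisfy (3.1), (3.2) with $v[t]=d(t)f(u[t])$. Then, for every $\delta>0$ with $g(M+\delta)<1$,*

$$\|u[t]\|\le\frac{G}{1-g(M+\delta)}\,e^{-\delta t}\|u[0]\|,\quad\text{for all } t\ge0. \tag{3.4}$$

## 4. Dynamic Boundary Feedback

Let $f:L^2(0,1)\to L^2(0,1)$ be continuous. For $t>0$ and $x\in(0,1)$, the plant is

$$u_t=pu_{xx}-qu+f(u[t]),\qquad u(t,0)=0,\qquad u(t,1)=U(t). \tag{4.1}$$

The controller of [9] is built from a kernel $k$, constants $\omega_i>0$, continuous functionals $K_i:L^2(0,1)\to\Re$ and functions $\varphi_i\in C^2([0,1])$ with $\varphi_i(0)=0$:

$$U(t)=\sum_i\varphi_i(1)\xi_i(t)+\int_0^1k(x)\Big(u(t,x)-\sum_i\varphi_i(x)\xi_i(t)\Big)dx, \tag{4.2}$$

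$$\dot\xi_i(t)=-\omega_i^2\xi_i(t)+K_i(u[t]). \tag{4.3}$$

We abbreviate $\psi_i:=p\varphi_i''-(q-\omega_i^2)\varphi_i$. The first assertion below is [9, Theorem 4.1], and the second specifies the rate.

**Theorem 4.1 (Global Exponential Stabilization by Dynamic Feedback):** *Let $k\in C^0([0,1])$ achieve Input-to-State Stabilization with gain $g\ge0$. Assume that, for some constants $M,P_i\ge0$,*

$$|K_i(u)|\le P_i\|u\|,\qquad\Big\|f(u)-\sum_i\varphi_iK_i(u)\Big\|\le M\|u\|,\quad\text{for all } u\in L^2(0,1), \tag{4.4}$$

$$g\Big(M+\sum_i\omega_i^{-2}P_i\|\psi_i\|\Big)+\sum_i\omega_i^{-2}P_i\|\varphi_i\|<1. \tag{4.5}$$

*Then there are constants $R,\delta>0$ such that all solutions $u\in\mathcal S$, $\xi_i\in C^0(\Re_+)\cap C^1((0,+\infty))$ of (4.1)–(4.3) obey*

$$\|u[t]\|+\sum_i|\xi_i(t)|\le Re^{-\delta t}\Big(\|u[0]\|+\sum_i|\xi_i(0)|\Big),\quad\text{for all } t\ge0. \tag{4.6}$$

*More precisely, such an $R$ exists for every $\delta>0$ with $g\delta<1$, $\delta<\omega_i^2$ for all $i$, and*

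$$L(\delta):=\frac{g}{1-g\delta}\Big(M+\sum_i\frac{P_i\|\psi_i\|}{\omega_i^2-\delta}\Big)+\sum_i\frac{P_i\|\varphi_i\|}{\omega_i^2-\delta}<1. \tag{4.7}$$

**Remarks: (a)** The admissible rates depend on the kernel only through its gain $g$. The proof discards the factor $e^{-\sigma t}$, so both results remain true if (3.3) is assumed only with $\sigma=0$.

**(b)** Theorems 3.3 and 3.4 of [9] concern the separate question of which gains $g$ can be achieved. They do not enter the proof of Theorem 4.1, there or here, and we do not reprove them.

## 5. Proofs of Main Results

**Proof of Theorem 4.1:** Condition (4.5) says that $L(0)<1$. By continuity, every small $\delta>0$ meets the requirements of the second assertion. Fix any $\delta$ that meets them. Given a solution, define

$$w(t,x):=e^{\delta t}\Big(u(t,x)-\sum_i\varphi_i(x)\xi_i(t)\Big). \tag{5.1}$$

Then $w\in\mathcal S$, and $w$ satisfies the boundary conditions (3.2) because of (4.2) and $\varphi_i(0)=0$. By (4.3), we have $(\partial_t-p\partial_x^2+q)(\varphi_i\xi_i)=\varphi_iK_i(u[t])-\psi_i\xi_i$. Hence $w$ satisfies (3.1) with the input

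$$v[t]=\delta w[t]+e^{\delta t}\Big(f(u[t])-\sum_i\varphi_iK_i(u[t])+\sum_i\psi_i\xi_i(t)\Big). \tag{5.2}$$

Fix $T\ge0$. Let $W$, $Y$ and $X_i$ be the maxima over $[0,T]$ of the continuous functions $\|w[t]\|$, $e^{\delta t}\|u[t]\|$ and $e^{\delta t}|\xi_i(t)|$, respectively. Estimate (3.3) applied to $w$, together with (5.2) and (4.4), gives

$$W\le G\|w[0]\|+g\Big(\delta W+MY+\sum_i\|\psi_i\|X_i\Big). \tag{5.3}$$

Variation of constants in (4.3), together with (4.4), gives

$$X_i\le|\xi_i(0)|+P_iY\int_0^\infty e^{-(\omega_i^2-\delta)s}\,ds=|\xi_i(0)|+\frac{P_iY}{\omega_i^2-\delta}. \tag{5.4}$$

By (5.1), $Y\le W+\sum_i\|\varphi_i\|X_i$. Solving (5.3) for $W$ and inserting (5.4), we obtain

$$Y\le L(\delta)\,Y+\frac{G\|w[0]\|}{1-g\delta}+\sum_i\Big(\|\varphi_i\|+\frac{g\|\psi_i\|}{1-g\delta}\Big)|\xi_i(0)|. \tag{5.5}$$

Here $Y$ is finite, $L(\delta)<1$, and $\|w[0]\|\le\|u[0]\|+\sum_i\|\varphi_i\||\xi_i(0)|$. So $Y$, and by (5.4) each $X_i$, is at most a constant times $\|u[0]\|+\sum_i|\xi_i(0)|$. The constant depends neither on $T$ nor on the solution, which proves (4.6). ◁

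**Proof of Proposition 3.2:** This is the same argument with $n=0$. The function $w=e^{\delta t}u$ satisfies (3.1), (3.2) with input $\delta w[t]+e^{\delta t}d(t)f(u[t])$, whose norm is at most $(M+\delta)\|w[t]\|$. Thus $W\le G\|u[0]\|+g(M+\delta)W$, and (3.4) follows. ◁

## 6. Back to the Motivating Example

Take $p=1$, $q=0$ and $k=0$. For solutions of (3.1), (3.2), integration by parts and the inequalities of Wirtinger and Young give

$$\frac{d}{dt}\|u[t]\|^2\le-\pi^2\|u[t]\|^2+\pi^{-2}\|v[t]\|^2,\quad\text{for } t>0.$$

Hence (3.3) holds with $G=1$, $\sigma=\pi^2/2$ and $g=\pi^{-2}$.

The loop (2.1), (2.2) corresponds to $n=1$, $\omega_1=\omega$, $\varphi_1(x)=\sin(\omega x)$ and $K_1(u)=A\|u\|$. Therefore $M=0$, $P_1=|A|$, $\psi_1=0$ and $L(\delta)=|A|\|\varphi_1\|/(\omega^2-\delta)$. Put

$$\lambda:=\omega^2-|A|\|\varphi_1\|=\omega^2-|A|\sqrt{\frac12-\frac{\sin(2\omega)}{4\omega}}.$$

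Condition (4.5) reads $\lambda>0$. In that case Theorem 4.1 yields (4.6) for all rates

$$0<\delta<\min(\pi^2,\lambda). \tag{6.1}$$

Two solutions show that (4.6) fails for every $\delta>\min(\pi^2,\lambda)$.

* Choose $c\in\{-1,1\}$ with $A=c|A|$. Then $\xi(t)=ce^{-\lambda t}$, $u[t]=\xi(t)\varphi_1$ solves (2.1), (2.2). This excludes $\delta>\lambda$.
* Let $z(t,x)=e^{-\pi^2t}\sin(\pi x)$, and let $\xi$ solve the scalar equation $\dot\xi=-\omega^2\xi+A\|z[t]+\xi\varphi_1\|$, whose right-hand side is globally Lipschitz in $\xi$. With $u=z+\xi\varphi_1$, the pair $(u,\xi)$ solves (2.1), (2.2). Since $\|\varphi_1\|\le1$, we have $\|u[t]\|+|\xi(t)|\ge\|z[t]\|=e^{-\pi^2t}/\sqrt2$. This excludes $\delta>\pi^2$.

For $\omega=20$ and $A=500$ we find $\lambda\approx49.8$, so the supremum of the valid rates is exactly $\pi^2$.

## 7. Concluding Remarks

Once the exponential weight is placed inside the change of variables, the theorem of Karafyllis and Krstic follows from one use of its ISS hypothesis, a scalar ODE bound and the triangle inequality. The argument relies on two features of (3.1), (3.2): the system is linear, and its input is distributed, so that $\delta w$ is an admissible input term. For nonlinear subsystems, or for ISS estimates with respect to boundary inputs alone, the conversion lemma of [8] remains the more general tool.
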